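# Large-Dimensional Dynamic Factor Models: Long-Horizon Impulse Responses under Unknown Persistence When Short-Memory Series Reveal the Shocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a Dynamic Factor Model for $n$ series observed over $T$ periods in which: (i) the factors have rational dynamics of bounded degree and responses of bounded variation, with roots that may equal one or approach it non-tangentially at any speed; and (ii) a known, pervasive block of short-memory series reveals the common shocks through a stable, possibly singular, autoregression. All other series may have linear trends and $I(1)$ idiosyncratic components. We estimate the Impulse-Response Functions, up to the usual rotation, at the rate $n^{-1/2}+T^{-1/2}$, simultaneously at all horizons up to any fixed multiple of $T$. The rate is uniform in the parameters and cannot in general be improved. No cointegration rank is chosen and no relation between $n$ and $T$ is imposed. If $n=O(T^2)$, local-to-unity roots of the common trends can be estimated at the rate $T\sqrt n$, and with a single non-explosive trend consistency extends to horizons $o(T\sqrt n)$. Finally, near a Gaussian unit-root model whose short-memory series are not over-differenced, the local-to-unity parameters are consistently estimable if and only if those series span the permanent shocks at frequency zero. This condition fails in every non-singular error correction model.

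## 1 Introduction

Large-dimensional Dynamic Factor Models (DFM) are a standard tool for measuring the effects of macroeconomic shocks (Forni et al., 2009; Stock and Watson, 2016). In the non-stationary version of Barigozzi, Lippi and Luciani (2021), henceforth BLL, we observe

$$y_{it}=a_i+b_it+\lambda_i'F_t+\xi_{it},\qquad \Delta F_t=C(L)u_t,\qquad i\le n,\ \ t\le T. \tag{1}$$

Here $F_t$ contains $r$ factors, $u_t$ contains $q\le r$ orthonormal shocks, and $\xi_{it}$ is idiosyncratic. The factors are *singular* if $r>q$, which is the usual empirical finding. The Impulse-Response Function (IRF) of series $i$ is the sequence of row vectors

$$\phi_{ih}=\lambda_i'\Phi_h,\qquad \Phi_h=C_0+\dots+C_h,\qquad h\ge0 .$$

Our goal is to learn from the data how long the effects of the shocks last, that is, to estimate $\phi_{ih}$ when $h$ is comparable to $T$ or larger.

BLL obtain consistent long-run responses by fitting a Vector Error Correction Model (VECM) to the estimated factors. This requires exact unit roots, in the right number, and so does the likelihood approach of Barigozzi and Luciani (2019). It is well known that the requirement matters. If a root is $1+\theta/T$, the parameter $\theta$ cannot be consistently estimated in a conventional autoregression (Elliott, 1998; Duffy and Simons, 2020). Both the VECM and the VAR in levels then give inconsistent responses at horizons proportional to $T$ (Phillips, 1998). Confidence sets that allow for this uncertainty do not shrink to a point (Pesavento and Rossi, 2006; Mikusheva, 2012). Cochrane (1991) and Faust and Leeper (1997) make related points about permanent and transitory shocks. A large cross-section seems to offer no remedy, because it contains a single realization of each common trend.

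Can singularity change this conclusion? Consider the panel

$$y_{it}=\begin{cases}\sigma u_t+\xi_{it},& i\le\lceil n/2\rceil,\\ P_t+\xi_{it},& i>\lceil n/2\rceil,\end{cases}\qquad P_t=\rho P_{t-1}+\sigma u_t , \tag{2}$$

which has two factors and one shock. Let $\bar S_t$ and $\bar P_t$ be the averages of the two halves. The shock cancels from $\bar P_t-\rho\bar P_{t-1}-\bar S_t$, and for $\rho$ local to unity what remains is of order $n^{-1/2}$. Thus $\rho$ is a coefficient in an almost exact relation.

We call *anchors* the series that are known to have short memory. Interest rate spreads, utilization rates and survey balances are candidates. The paper shows how far the example extends.

**A.** Suppose that the factors have rational dynamics of bounded degree and IRFs of bounded variation, and that the anchors reveal the shocks through a stable autoregression. We construct an estimator with error $O_p(n^{-1/2}+T^{-1/2})$ simultaneously at all horizons up to any fixed multiple of $T$ (Proposition 1). This is the familiar rate for a *fixed* horizon in a *stationary* DFM. It holds uniformly over exact unit roots, real or non-tangential complex roots at any distance from one, and near cancellations of autoregressive and moving-average roots.

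**B.** If the anchors span all the shocks at frequency zero and $n=O(T^2)$, a regression on cross-sectional averages estimates local-to-unity roots of the common trends at the rate $T\sqrt n$ (Proposition 2). With one non-explosive trend, combining this with A gives consistent IRFs at horizons $o(T\sqrt n)$, far beyond the length of the sample.

**C.** None of these rates can be improved in model (2) (Proposition 3). Moreover, near a Gaussian unit-root model whose anchors are not over-differenced, a spanning condition is necessary and sufficient for consistent estimation of the local-to-unity parameters (Proposition 4). When it fails, the IRFs at horizon $T$ cannot be consistently estimated, even if the factors are observed. It fails without anchors, and it fails in every non-singular VECM.

The closest earlier idea is due to Hansen (1995) and Elliott and Jansson (2003), who show that stationary covariates raise the power of unit root tests according to their long-run correlation with the innovation. Kurozumi et al. (2012) apply it to panels. In those papers the correlation is fixed below one and the rate remains $T$. Here singularity and aggregation drive it to one. The limiting exact relation is a form of multicointegration (Granger and Lee, 1990). Moon and Phillips (2000) and Phillips et al. (2001) estimate local-to-unity parameters consistently, but from a growing number of independent trends or of blocks of observations. As far as we know, the uniform result in A and the characterization in C are new.

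Our assumptions and those of BLL are not nested. We dispense with exact unit roots and with the cointegration rank. In A we also drop their conditions on the relative size of $n$ and $T$ and on the number of trending series and $I(1)$ idiosyncratic components. In exchange we need anchors, and we use a different condition on idiosyncratic dependence.

Section 2 gives the assumptions. Section 3 deals with the IRFs, Section 4 with the roots, and Section 5 with lower bounds. Section 6 concludes. The propositions are proved in Appendix A and the lemmas in Appendices B and C.

## 2 The non-stationary Dynamic Factor Model

### 2.1 Persistent factors and roots near unity

Fix integers $r\ge s\ge q\ge1$ and $p\ge1$, and a real $M\ge2$. We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. Let

$$\Omega=\{\rho\in\mathbb C:\ |1-\rho|\le M(1-|\rho|)\}.$$

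This compact convex set contains the segment $[0,1]$ and the disc $|\rho|\le(M-1)/(M+1)$. It meets the unit circle only at one. All parameters below may depend on $n$ and $T$.

**Assumption 1 (Common shocks and common factors).**

(a) The vectors $u_t$, $t\ge1$, are independent, with mean zero, covariance $I_q$ and $\mathsf E\|u_t\|^4\le M$. For $t\le0$, $u_t=0$ and $F_t=0$.

(b) $C(z)=Q(z)/d(z)$, where $Q$ is a real $r\times q$ polynomial of degree at most $p$, and $d(z)=\prod_{j=1}^p(1-\rho_jz)$ is real with all $\rho_j\in\Omega$.

(c) $\sum_{k\ge0}\|C_k\|\le M$ and $\sum_{k\le M}C_kC_k'\ge M^{-1}I_r$.

Every fixed ARIMA model for the factors in BLL satisfies (b) and (c) for $p$ and $M$ large. The class also contains the cases that make long horizons difficult. For example, if $\Phi_h=\sum_{j\le p}\Psi_j\rho_j^h$, then $\sum_k\|C_k\|\le2\sum_j\|\Psi_j\|$ for all $\rho_j\in[0,1]$. The roots $1$, $1-1/T$ and $1-1/\sqrt T$ can therefore be present together. We do not assume that $Q$ and $d$ are coprime, so $p$ is only an upper bound.

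### 2.2 Assumptions on loadings, idiosyncratic components and anchors

Let $\Lambda=(\lambda_1\cdots\lambda_n)'$. Let $\mathcal A\subset\{1,\dots,n\}$ be the known set of anchors, and $n_a$ its size.

**Assumption 2 (Loadings).** $\|\lambda_i\|\le M$ for all $i$, and $n^{-1}\Lambda'\Lambda\ge M^{-1}I_r$.

**Assumption 3 (Idiosyncratic components).** Put $\zeta_{it}=\xi_{it}$ for $i\in\mathcal A$ and $\zeta_{it}=\Delta\xi_{it}$ otherwise. Then $\zeta_t=\sum_{k\ge0}D_k\varepsilon_{t-k}$ with $\sum_k\|D_k\|\le M$. The $n$-vectors $\varepsilon_t$, $t\ge1$, are independent of each other and of all common shocks. They have mean zero, covariance $I_n$, and $\mathsf E(v'\varepsilon_t)^4\le M\|v\|^4$ for all $v$. For $t\le0$, $\varepsilon_t=\xi_t=0$.

Serial and cross-sectional correlation are allowed. Outside $\mathcal A$, each idiosyncratic component may be $I(0)$, $I(1)$ or nearly integrated, and we need not know which.

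**Assumption 4 (Anchors).** Let $S_t$ be the first $s$ coordinates of $F_t$.

(a) For $i\in\mathcal A$, $b_i=0$ and $\lambda_i=(\ell_i',0)'$ with $\ell_i\in\mathbb R^s$. Moreover $n^{-1}\sum_{i\in\mathcal A}\ell_i\ell_i'\ge M^{-1}I_s$.

(b) $A(L)S_t=K_Su_t$, where $A(z)=I_s-\sum_{j=1}^pA_jz^j$, $\|A_j\|\le M$, $\det A(z)\ne0$ for $|z|\le1+1/M$, and $K_S'K_S\ge M^{-1}I_q$.

Placing $S_t$ first is a choice of basis. When $s>q$, a stable rational process with $q$ shocks generically has a finite autoregression as in (b) (Anderson and Deistler, 2008). Its coefficients need not be unique, and we allow the lags of $S_t$ to be collinear. In a cointegrated model $s$ cannot exceed the cointegration rank. The first application of BLL has $r=8$, $q=3$ and cointegration rank seven, so the dimensions leave ample room.

**Remark 1.** Assumption 4 is an identifying restriction, and it is stronger than stationarity. Suppose that in (2), with $\rho=1-c/T$, the first half of the panel loaded on $\Delta P_t=\sigma u_t-cP_{t-1}/T$. Those series would be stationary, but treating them as anchors would suggest $\rho=1$. A VECM imposes short memory on all cointegration relations and on the increments of all trends. We impose it on the anchors only. Proposition 4 shows that it cannot simply be dropped.

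## 3 Estimation

We take $r,s,q$ and the bounds $p,M$ as known, and set

$$\delta=\delta_{nT}=n^{-1/2}+T^{-1/2}.$$

In this section $O_p$ is uniform. That is, $X=O_p(\delta)$ means that for each $\epsilon>0$ there are $K_\epsilon$ and $n_\epsilon$, depending only on $\epsilon,r,s,q,p,M$, such that $\mathsf P(\|X\|>K_\epsilon\delta)\le\epsilon$ whenever $n,T\ge n_\epsilon$. Sample moments are computed over $t=p+1,\dots,T$.

### 3.1 Loadings, common factors and common shocks

Following Bai and Ng (2004) and BLL, we apply principal components to differenced data. Let $\widehat\Lambda$, with rows $\widehat\lambda_i'$, be $\sqrt n$ times the matrix of the $r$ leading orthonormal eigenvectors of the sample covariance of $\Delta y_t$. Let $\widehat\Lambda_{\mathcal A}$ be the corresponding $n_a\times s$ matrix computed from the anchors alone. Set

$$\Delta\widehat F_t=n^{-1}\widehat\Lambda'\Delta y_t,\qquad \widehat S_t=n_a^{-1}\widehat\Lambda_{\mathcal A}'y_{\mathcal At},\qquad \widehat V_t=(\widehat S_{t-1}',\dots,\widehat S_{t-p}')'.$$

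Let $(\widehat\mu,\widehat A)$ minimize

$$\frac1{T-p}\sum_{t=p+1}^T\|\widehat S_t-\mu-A\widehat V_t\|^2+\delta^2\|A\|_F^2 . \tag{3}$$

The penalty takes care of collinear lags. We define $\widehat u_t$ as the first $q$ principal components of the residuals, scaled to have identity sample covariance.

We need to control the errors at every time scale. Let $J=2p+2$. The *scales* are the positive integers among $m_l=\lfloor T/(2^{l+1}J)\rfloor$, $l=0,1,\dots$, and the smallest is one. For a scale $m$, put

$$\nabla=m(1-L),\qquad U_m(L)=m^{-1}(1+L+\dots+L^{m-1}),$$

where the dependence of $\nabla$ on $m$ is understood. For a vector sequence $x$ define

$$|x|_m^2=\frac{m}{T-Jm-p}\sum_{t=Jm+p+1}^T\|U_m(L)^Jx_t\|^2,\qquad \|x\|_T^2=\frac1{T-p}\sum_{t=p+1}^T\|x_t\|^2 .$$

Let $[\![x]\!]$ be the maximum of $\|x\|_T$ and of $|\nabla^jx|_m$ over all scales $m$ and all $0\le j<J$. This seminorm involves only the dates $p+1,\dots,T$.

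**Lemma 1.** *Under Assumptions 1 through 4 there are a random $r\times r$ matrix $G$ with $\|G\|+\|G^{-1}\|=O_p(1)$, a random orthogonal matrix $O$, and random vectors $c_1,c_2$ such that:*

*(i) $\Delta\widehat F_t=c_1+G\Delta F_t+e_t$, with $[\![e]\!]=O_p(\delta)$;*

*(ii) $\|\widehat\lambda_i'-\lambda_i'G^{-1}\|=O_p(\delta)$ for each $i$, and $n^{-1/2}\|\widehat\Lambda-\Lambda G^{-1}\|=O_p(\delta)$;*

*(iii) $\widehat u_t=c_2+Ou_t+v_t$, with $[\![v]\!]=O_p(\delta)$.*

### 3.2 IRFs when the persistence is unknown

The relation $d(L)\Delta F_t=Q(L)u_t$ has no error term. We estimate it separately at each scale.

The norm of a polynomial is the Euclidean norm of its coefficients. Let $\mathcal D_m$ be the compact set of real polynomials $\alpha(x)$ with $\|\alpha\|=1$ such that $\alpha(m(1-z))$ is proportional to $\prod_{j=1}^p(1-\rho_jz)$ for some $\rho_j\in\Omega$. For each coordinate $\widehat g_t$ of $\Delta\widehat F_t$, let $(\widehat\alpha,\widehat\beta)$ minimize

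$$\mathcal Q_m(\alpha,\beta)=\sum_{j=1}^{p+1}\Big|\nabla^j\big[\alpha(\nabla)\widehat g-\beta(\nabla)'\widehat u\big]\Big|_m^2 \tag{4}$$

over $\alpha\in\mathcal D_m$ and all $\mathbb R^q$-valued polynomials $\beta$ of degree at most $p$. A minimizer exists with probability tending to one, and any measurable choice will do. Since $\beta$ can be concentrated out by least squares, the search has dimension $p$.

Let $\widehat C^{(m)}(z)$ be the matrix with rows $\widehat\beta(m(1-z))'/\widehat\alpha(m(1-z))$, and let $m(h)$ be the largest scale not exceeding $h+1$. Our estimator is

$$\widehat\phi_{ih}=\widehat\lambda_i'\widehat\Phi_h,\qquad \widehat\Phi_h=\text{the coefficient of }z^h\text{ in }\ \frac{\widehat C^{(m(h))}(z)}{1-z}. \tag{5}$$

Fitting a smoothed dynamic equation goes back to Shinbrot (1957), and the use of a rescaled difference operator to Middleton and Goodwin (1986). Matching the scale to the horizon, and normalizing $\alpha$ at that scale, is what makes the following result uniform.

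**Proposition 1 (Consistency of Impulse-Response Functions at long horizons).** *Let Assumptions 1 through 4 hold, and let $O$ be as in Lemma 1. As $n,T\to\infty$, at any relative rate, for each $i$,*

$$\sup_{h\ge0}\ \frac{\|\widehat\phi_{ih}-\phi_{ih}O'\|}{(1+h/T)^{2p}}=O_p(\delta).$$

*In particular, $\max_{h\le\kappa T}\|\widehat\phi_{ih}-\phi_{ih}O'\|=O_p(n^{-1/2}+T^{-1/2})$ for every fixed $\kappa$. The same bounds hold for the root mean square of the errors over $i$.*

**Remark 2.** The polynomials $\alpha$ and $\beta$ need not be identified. The proof shows only that $\alpha\widehat\beta-\widehat\alpha\beta$ is small, and a contour integral converts this into a bound on the responses. This is why no separation of roots is required.

**Remark 3.** The matrix $O$ is the usual rotational indeterminacy. If an identification scheme determines the rotation as a Lipschitz function of the responses of finitely many series at horizons up to $\kappa T$, the structural IRFs inherit the rate. A recursive scheme with a well-conditioned impact matrix is an example.

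## 4 Determining the roots of the common trends

In this section we keep Assumptions 1(a), 2, 3 and 4(a), and allow any $s\ge0$. The remaining conditions are replaced by the following one, in which the short-run dynamics are nonparametric.

**Assumption 5 (Roots local to unity).** For some $\tau\ge1$,

$$F_t=\Psi P_t+H(L)u_t,\qquad P_t=(I_\tau+\Theta/T)P_{t-1}+Ku_t,\qquad P_0=0 .$$

The matrices $\Psi,\Theta,K,H_0,H_1,\dots$ converge as $n,T\to\infty$, and the limits of $\Psi$ and $K$ have rank $\tau$. The norms $\|H_j\|$ decay geometrically, uniformly in $n$ and $T$. The first $s$ rows of $\Psi$ are zero.

Thus $S_t=B(L)u_t$, where $B$ consists of the first $s$ rows of $H$. We say that the anchors *span the permanent shocks* if, for the limiting parameters,

$$\ker B(1)\subset\ker K. \tag{6}$$

In words, a shock with no cumulated effect on the anchors does not move the trends. The condition holds whenever $B(1)$ has rank $q$ in the limit, as it does under Assumption 4(b). It can also hold with $s<q$.

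We use cross-sectional averages, in the spirit of Pesaran (2006):

$$\bar P_t=n^{-1}W_1'y_t,\qquad \bar S_t=n^{-1}W_2'y_t .$$

The matrices $W_1$ and $W_2$ are nonrandom, of sizes $n\times\tau$ and $n\times k$, where $k$ is the rank of the limit of $B(1)$. Put $\bar B(z)=n^{-1}W_2'\Lambda H(z)$. We require that:

- the entries of $W_1$ and $W_2$ are bounded, and the rows of $W_2$ vanish outside $\mathcal A$;
- $n^{-1}W_1'\Lambda$ and $n^{-1}W_2'\Lambda$ converge;
- the limit of $n^{-1}W_1'\Lambda\Psi$ is invertible, and the limit of $\bar B(1)$ has rank $k$.

Such weights exist. Indeed, the weights $\Lambda(\Lambda'\Lambda/n)^{-1}$ extract $F_t$, their analogue on $\mathcal A$ extracts $S_t$, and it is enough to select suitable columns. We choose the basis of $P_t$ so that $n^{-1}W_1'\Lambda\Psi=I_\tau$, which leaves the eigenvalues of $\Theta$ unchanged. With $^+$ denoting the Moore–Penrose inverse, let

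$$\Pi=K\bar B(1)^+,\qquad \epsilon_{nT}=\|K-\Pi\bar B(1)\|.$$

Under (6), $\epsilon_{nT}\to0$. If $k=q$, then $\epsilon_{nT}=0$ for large $n$ and $T$.

Next we take a fixed number $N>\tau+k$ of low-frequency averages, as in Müller and Watson (2017). Let $\psi$ be a smooth function with compact support in $(0,1/N)$ and $\int(\psi'')^2=1$. For $j=1,\dots,N$, put $\psi_j(x)=\psi(x-(j-1)/N)$ and

$$w_{jt}=T^{3/2}\Big[\psi_j\big(\tfrac{t+1}T\big)-2\psi_j\big(\tfrac tT\big)+\psi_j\big(\tfrac{t-1}T\big)\Big],$$

$$Y_j=\sum_tw_{jt}\Delta\bar P_t,\qquad X_j=\frac1T\sum_tw_{jt}\bar P_{t-1},\qquad Z_j=\sum_tw_{jt}\bar S_t .$$

Let $\widehat\Theta$ be the coefficient of $X_j$ in the least squares regression of $Y_j$ on $X_j$ and $Z_j$, without intercept.

**Proposition 2 (Roots of the common trends).** *Let the assumptions of this section and (6) hold, and let $n,T\to\infty$.*

*(i) $\|\widehat\Theta-\Theta\|=O_p(n^{-1/2}+T^{-1}+\epsilon_{nT})$. Hence, if $\epsilon_{nT}=0$ and $n=O(T^2)$, the matrix $I_\tau+\Theta/T$ is estimated at the rate $T\sqrt n$.*

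*(ii) Let $\tau=1$, $\epsilon_{nT}=0$, $n=o(T^2)$ and $\sum_jj\|D_j\|\le M$. Suppose that the long-run variance of $n^{-1/2}(W_1'\Delta\xi_t-\Pi W_2'\xi_t)$ is bounded away from zero. If $\Theta=0$, the ordinary $t$-statistic of $\widehat\Theta$ converges to Student's distribution with $N-1-k$ degrees of freedom. If $\sqrt n|\Theta|\to\infty$, its absolute value diverges in probability.*

*(iii) Let $\tau=1$, $\Theta\le0$ and $n=O(T^2)$, and let Assumptions 1 through 4 also hold. Let $\widehat\rho$ be the point of $[0,1]$ nearest to $1+\widehat\Theta/T$. Put $\widetilde\phi_{ih}=\widehat\phi_{ih}$ for $h\le T$ and $\widetilde\phi_{ih}=\widehat\rho^{\,h-T}\widehat\phi_{iT}$ for $h>T$. Then, for each $i$ and any sequence $h_{nT}$,*

$$\max_{h\le h_{nT}}\|\widetilde\phi_{ih}-\phi_{ih}O'\|=O_p\Big(\delta+\frac{h_{nT}}{T\sqrt n}\Big).$$

**Remark 4.** The rate $T\sqrt n$ is usually associated with $n$ independent random walks. Here it is attained for a single common trend, with unrestricted intercepts and, outside $\mathcal A$, unrestricted slopes.

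## 5 Optimality and the role of singularity

Consider model (2) with $\rho\in[1/2,1]$, $\sigma\in[1,3/2]$, and standard Gaussian white noise $u_t$. Let the $\xi_{it}$ be independent of each other and of the shock. They are standard Gaussian white noises in the first half, and standard Gaussian white noises or random walks in the second. Take $F_t=(\sigma u_t,P_t)'$. Then $\sum_k\|C_k\|\le4\sigma$ and $\det(C_0\ C_1)=\sigma^2\rho$. So Assumptions 1 through 4 hold with $r=p=2$, $s=q=1$ and a fixed $M$. The last series has $\phi_{nh}=\sigma\rho^h$.

**Proposition 3 (Lower bounds).** *In this model let $n,T\ge4$ and $h\ge0$. For every estimator of $\phi_{nh}$ there is $(\rho,\sigma)$ under which, with probability at least $1/4$, the absolute error is at least*

$$\frac14\max\Big\{\frac1{\sqrt T},\ \min\Big(1,\frac h{T\sqrt n}\Big)\Big\}.$$

*For estimators of $\rho$ the same holds with the bound $1/(2T\sqrt n)$.*

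At $h=T$ the first bound is at least $\delta/8$, so the rate in Proposition 1 is sharp. So are the rate $T\sqrt n$ and the range of horizons in Proposition 2.

We now turn to condition (6). Fix a *reference model* satisfying the assumptions of Section 4, with Gaussian shocks, $\Theta=0$, and $\Psi,K,H$ not depending on $n$ or $T$. A *neighbouring sequence* is a sequence of models satisfying the same assumptions, with the same loadings, anchors and idiosyncratic law, whose $\Psi,K,H_0,H_1,\dots$ converge to the reference values. Its $\Theta$ may have any limit. We say that the anchors are *not over-differenced* if the rank of $B(z)$ is constant near $z=1$. This includes the case of no anchors.

**Proposition 4 (Necessary and sufficient condition).** *Suppose that the anchors of the reference model are not over-differenced.*

*(i) If (6) holds, there is an estimator of the eigenvalues of $\Theta$ that is consistent along every neighbouring sequence.*

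*(ii) If (6) fails, then for every $c>0$ there is a neighbouring sequence in which $\Theta$ has the eigenvalue $-c$ and whose Kullback–Leibler divergence from the reference model is bounded in $n$ and $T$. No estimator of the eigenvalues of $\Theta$ is consistent under both. No estimator of $(\phi_{iT})_{i\le n}$ is consistent under both, in root mean square over $i$ and up to a rotation. All this remains true if $F_t$ is observed.*

*Moreover, suppose that a reference model has $r=q$ and $A_F(L)F_t=K_0u_t$, with $A_F$ a matrix polynomial and $K_0$ invertible. Then its anchors are not over-differenced, and (6) fails.*

Thus neither singularity nor anchors suffice alone. Singularity supplies exact relations among the factors, and the anchors make those relations informative about persistence.

## 6 Conclusions

In BLL singularity is a reason to expect cointegration. We have shown that it can also make persistence estimable. With rational dynamics and a block of short-memory series that reveals the shocks, responses at horizons comparable to the sample length can be estimated at the rate familiar from stationary factor models, without deciding which roots equal one.

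The results are asymptotic, and the constants depend on $p$ and $M$. We have not studied finite-sample performance or confidence bands for (5). Fractional integration and seasonal unit roots are not covered. In applications, the choice of anchors must be defended on economic grounds, like any other exclusion restriction.

## A Technical appendix

We write $\lesssim$ for inequality up to a constant that depends only on $r,s,q,p,M$. In A.2 and A.4 the constant may also depend on the bounds and fixed quantities of Sections 4 and 5.

Let $\eta_t=(u_t',\varepsilon_t')'$. A process is *regular* if each coordinate has the form $\sum_{j\ge0}f_j'\eta_{t-j}$ with nonrandom $f_j$ and $\sum_j\|f_j\|\lesssim1$. The symbol "const" denotes a possibly random vector that does not depend on $t$.

### A.1 Proof of Proposition 1

Fix a coordinate of $\Delta\widehat F_t$, and let $g(z)'$ be the corresponding row of $GC(z)O'$. By Lemma 1,

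$$\widehat g_t=\text{const}+g(L)'Ou_t+e_t,$$

where $e_t$ now denotes one coordinate of the error. For each scale $m$, let $\alpha\in\mathcal D_m$ correspond to the true denominator $d$, and put $\beta(x)=\alpha(x)g(1-x/m)$. By Assumption 1(b), $\beta$ is a polynomial of degree at most $p$.

On the circle $|x-1|=1$ we have $|1-x/m|\le1$, so $\|g(1-x/m)\|\le M\|G\|$ there. Norms on polynomials of bounded degree are equivalent. Hence $\|\beta\|\lesssim\|G\|$ at every scale.

Let

$$R_t=\alpha(\nabla)\widehat g_t-\beta(\nabla)'\widehat u_t=\text{const}+\alpha(\nabla)e_t-\beta(\nabla)'v_t .$$

In (4) the constant is annihilated, and the highest power of $\nabla$ is $2p+1<J$. Therefore

$$\max_m\mathcal Q_m(\alpha,\beta)^{1/2}\lesssim[\![e]\!]+\|G\|[\![v]\!]=O_p(\delta). \tag{A1}$$

Let $\sigma_T$ be as in Lemma C2. Since $[\![v]\!]=o_p(1)$ and $1/\sigma_T=O_p(1)$, with probability tending to one

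$$|\nabla\gamma(\nabla)'\widehat u|_m\ge\big(\sigma_T-\sqrt J\,[\![v]\!]\big)\|\gamma\|\ge\tfrac12\sigma_T\|\gamma\| \tag{A2}$$

for all scales and all vector polynomials $\gamma$ of degree at most $2p$. On this event (4) is coercive in $\beta$, so it has a minimizer.

Put $\widehat R_t=\widehat\alpha(\nabla)\widehat g_t-\widehat\beta(\nabla)'\widehat u_t$ and $\gamma=\alpha\widehat\beta-\widehat\alpha\beta$. Scalar filters commute, so

$$\gamma(\nabla)'\widehat u_t=\widehat\alpha(\nabla)R_t-\alpha(\nabla)\widehat R_t .$$

Apply $\nabla$, and use Cauchy–Schwarz with $\|\alpha\|=\|\widehat\alpha\|=1$:

$$|\nabla\gamma(\nabla)'\widehat u|_m\le\mathcal Q_m(\alpha,\beta)^{1/2}+\mathcal Q_m(\widehat\alpha,\widehat\beta)^{1/2}\le2\mathcal Q_m(\alpha,\beta)^{1/2}.$$

With (A1) and (A2), this gives $\max_m\|\gamma\|=O_p(\delta)$.

Now $\widehat\beta/\widehat\alpha-\beta/\alpha=\gamma/(\alpha\widehat\alpha)$. Consecutive scales have ratio at most three, and $m_0\ge T/(4J)$. Hence $1\le(h+1)/m(h)\lesssim1+h/T$. Lemma C3, applied to each of the $r$ rows, gives

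$$\sup_{h\ge0}\,(1+h/T)^{-2p}\|\widehat\Phi_h-G\Phi_hO'\|=O_p(\delta).$$

Finally, $\|\Phi_h\|\le M$ and

$$\widehat\phi_{ih}-\phi_{ih}O'=\widehat\lambda_i'(\widehat\Phi_h-G\Phi_hO')+(\widehat\lambda_i'-\lambda_i'G^{-1})G\Phi_hO' .$$

The claims follow from Lemma 1(ii). $\square$

### A.2 Proof of Proposition 2

*The regression error.* Let $\bar H(z)=n^{-1}W_1'\Lambda H(z)$. Up to a linear function of $t$,

$$\Delta\bar P_t-\frac\Theta T\bar P_{t-1}-\Pi\bar S_t=(K-\Pi\bar B(1))u_t+\Delta x_{1t}+\frac{x_{2t}}T+\frac1{\sqrt n}\Big(x_{3t}-\frac\Theta T\sum_{t'<t}x_{4t'}\Big), \tag{A3}$$

where

$$x_{1t}=\Big[\bar H(L)-\Pi\frac{\bar B(L)-\bar B(1)}{1-L}\Big]u_t,\qquad x_{2t}=-\Theta\bar H(L)u_{t-1},$$

$$x_{3t}=n^{-1/2}(W_1'\Delta\xi_t-\Pi W_2'\xi_t),\qquad x_{4t}=n^{-1/2}W_1'\Delta\xi_t .$$

All four processes are regular. For large $T$ the weights vanish near both ends of the sample and annihilate linear functions. They also satisfy

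$$\sum_tw_{jt}^2\to1,\qquad \sum_t(w_{jt}-w_{j,t+1})^2\lesssim T^{-2},\qquad \sum_{t'}\Big(\frac1T\sum_{t>t'}w_{jt}\Big)^2\lesssim1 .$$

Summation by parts and Lemma C1(i) give

$$E_j:=Y_j-\Theta X_j-\Pi Z_j=O_p(\epsilon_{nT}+T^{-1}+n^{-1/2}). \tag{A4}$$

*The regressors.* The same bounds give

$$X_j=\frac1T\sum_tw_{jt}P_{t-1}+o_p(1),\qquad Z_j=\bar B(1)\sum_tw_{jt}u_t+o_p(1).$$

For the rest of this step, parameters stand for their limits. By the functional central limit theorem and summation by parts, jointly in $j$,

$$(X_j,Z_j)\Rightarrow(X_j^*,Z_j^*)=\Big(\int\psi_j''(x)\mathcal P(x)\,dx,\ \ \bar B(1)\int\psi_j''\,d\mathcal W\Big).$$

Here $\mathcal W$ is a standard $q$-dimensional Brownian motion and $\mathcal P(x)=\int_0^xe^{\Theta(x-y)}K\,d\mathcal W(y)$.

Write $w=\psi_j''$. Given $\mathcal W$ up to time $(j-1)/N$, the variable $a'X_j^*+b'Z_j^*$ is Gaussian with variance

$$\int_{(j-1)/N}^{j/N}\|K'f(y)+\bar B(1)'b\,w(y)\|^2dy,\qquad f(y)=\int_y^{j/N}w(x)e^{\Theta'(x-y)}a\,dx .$$

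Suppose that this variance is zero. As $K'$ is injective, $f=f_0w$ on the interval, for a constant vector $f_0$. Differentiating the definition of $f$ gives

$$f_0\,\frac{dw}{dy}=-(a+\Theta'f_0)\,w .$$

A nonzero compactly supported smooth function and its derivative are linearly independent. So $f_0=0$ and $a=0$. Then $b=0$, because $\bar B(1)$ has full row rank.

Each pair $(X_j^*,Z_j^*)$ therefore has a conditional density given the preceding pairs. The limiting $N\times(\tau+k)$ regressor matrix has a density, and so has full column rank almost surely. With (A4) this proves (i).

*Part (ii).* Write $x_{3t}=\sum_lf_l'\varepsilon_{t-l}$ and $\bar f=\sum_lf_l$. The long-run variance is $\|\bar f\|^2$. Since $\sum_ll\|f_l\|\lesssim1$, the process $x_{3t}-\bar f'\varepsilon_t$ is the first difference of a regular process. If $\Theta=0$, (A3) gives

$$\frac{\sqrt nE_j}{\|\bar f\|}=\sum_tw_{jt}\frac{\bar f'\varepsilon_t}{\|\bar f\|}+O_p\Big(\frac{\sqrt n}T\Big).$$

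For large $T$ the weights have disjoint supports, and $\sum_tw_{jt}^4\to0$. By Lyapunov's theorem the $N$ sums converge to independent standard normal variables. The sums are independent of the common shocks, so their limits are independent of the limiting regressors. By continuous mapping, the $t$-statistic converges to that of a Gaussian regression with $N$ observations and $1+k$ regressors independent of the errors.

For any $\Theta$, the residual sum of squares is at most $\sum_jE_j^2=O_p(n^{-1})$. So the standard error is $O_p(n^{-1/2})$, and the last claim follows from (i).

*Part (iii).* Assumption 4(b) gives $k=q$, so $\epsilon_{nT}=0$ eventually. Let $\rho=1+\Theta/T$, which lies in $[0,1]$ for large $T$. By (i), $|\widehat\rho-\rho|=O_p(1/(T\sqrt n))$. For $h>T$, the difference $\phi_{ih}-\rho^{h-T}\phi_{iT}$ is exponentially small in $T$, uniformly in $h$. Also $|\widehat\rho^{\,h-T}-\rho^{h-T}|\le h|\widehat\rho-\rho|$. Proposition 1 completes the proof. $\square$

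### A.3 Proof of Proposition 3

We use Le Cam's two-point argument. If two laws have Kullback–Leibler divergence at most $1/4$, their total variation distance is at most $8^{-1/2}<1/2$, by Pinsker's inequality. Every estimator then misses its target by at least half the distance between the two targets, with probability at least $1/4$, under one of the two laws.

First take $\rho=1$, with $\sigma_0=1$ and $\sigma_1=1+1/(2\sqrt T)$. The divergence for the panel is at most that for $(\sigma u_t)_{t\le T}$, which is

$$T\big[\log\sigma_1+(\sigma_1^{-2}-1)/2\big]\le T(\sigma_1-1)^2=1/4 .$$

The responses differ by $1/(2\sqrt T)$.

Next take $\sigma=1$, with $\rho_0=1$ and $\rho_1=1-1/(T\sqrt n)$. Adding the path of $P_t$ to the data can only increase the divergence. Given this path, the anchors are independent $N(P_t-\rho P_{t-1},1)$ variables, and the law of the other series does not depend on $\rho$. By the chain rule the divergence is at most

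$$\frac{1+n_a}2(\rho_0-\rho_1)^2\sum_{t=1}^T\mathsf E_{\rho_0}P_{t-1}^2\le\frac{1+n_a}{4n}\le\frac14 .$$

The responses differ by $1-\rho_1^h\ge(1-e^{-1})\min\{1,h/(T\sqrt n)\}$, and the roots differ by $1/(T\sqrt n)$. Both claims follow. $\square$

### A.4 Proof of Proposition 4

Weights that are valid for the reference model are valid along every neighbouring sequence. So (i) follows from Proposition 2(i) and the continuity of eigenvalues.

For (ii), take $v\in\ker B(1)$ with $Kv\ne0$. Let $\rho=1-c/T$ and $z_0=1/\rho$. Since $B(z)$ has constant rank near one, there are real vectors $v_T\in\ker B(z_0)$ with $v_T\to v$. Put $l_T=Kv_T/\|Kv_T\|^2$. Starting from zero initial values, define

$$u_t^*=u_t-\frac cTv_Tl_T'P_{t-1},\qquad P_t=P_{t-1}+Ku_t^*,\qquad F_t^*=\Psi P_t+H(L)u_t^* .$$

Then $P_t$ follows the recursion of Assumption 5 with $\Theta=-cKv_Tl_T'$, whose nonzero eigenvalue is $-c$. The scalar $x_t=l_T'P_t$ satisfies $(1-\rho L)x_t=l_T'Ku_t$.

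Write $zH(z)=z_0H(z_0)+(1-\rho z)H^*(z)$. The function $H^*$ is analytic on a fixed disc of radius greater than one, and bounded there uniformly for large $T$. Its coefficients therefore decay geometrically and uniformly. Substitution gives

$$F_t^*=\Big[\Psi-\frac cTz_0H(z_0)v_Tl_T'\Big]P_t+\Big[H(L)-\frac cTH^*(L)v_Tl_T'K\Big]u_t .$$

The first $s$ rows of the first bracket vanish, because $B(z_0)v_T=0$. So this is a neighbouring sequence.

Its factors and data are obtained from $(u^*,\varepsilon)$ by the same map that produces the reference factors and data from $(u,\varepsilon)$. The divergence is therefore at most that of the law of $u^*$ from the law of $u$, namely

$$\frac{c^2\|v_T\|^2}{2T^2}\sum_{t=1}^T\mathsf Ex_{t-1}^2\lesssim c^2 .$$

A bounded divergence excludes tests whose two error probabilities both tend to zero. It therefore excludes consistent estimation of any quantity whose two values stay apart, and in particular of the eigenvalues of $\Theta$.

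The responses of the factors at horizon $T$ converge to $\Psi K$ and to $\Psi e^{\Theta_\infty}K$, where $\Theta_\infty=\lim\Theta$. If these limits differed only by a rotation of the shocks, we would have $e^{\Theta_\infty}KK'e^{\Theta_\infty'}=KK'$. This is impossible, since $KK'$ is invertible and $\det e^{\Theta_\infty}=e^{-c}$. By compactness of the orthogonal group and Assumption 2, the two panels of responses stay apart in root mean square, whatever the rotation. This proves (ii).

For the last statement, $\Phi(z)=\Psi K/(1-z)+H(z)$ is square and satisfies $\Phi(z)K_0^{-1}A_F(z)=I_r$. The first $s$ rows give

$$B(z)K_0^{-1}A_F(z)=(I_s\ \ 0),$$

so $B(z)$ has rank $s$ near one. Multiplying the full identity by $1-z$ and letting $z\to1$ gives $KK_0^{-1}A_F(1)=0$. If (6) held, then $K=\Pi_0B(1)$ for some $\Pi_0$. It would follow that $\Pi_0(I_s\ \ 0)=0$, and so $K=0$, a contradiction. $\square$

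## B Proof of Lemma 1

*Principal components.* Let $\widehat\Gamma^y$, $\widehat\Gamma^F$, $\widehat\Gamma^\xi$ and $\widehat\Gamma^{\xi F}$ denote the sample covariances of the differenced variables. The processes $\Delta F_t$, $\Delta\xi_t$ and $n^{-1/2}\Lambda'\Delta\xi_t$ are regular, and $\|\mathsf E\Delta\xi_t\Delta\xi_t'\|\le4M^2$. By Lemma C1 and Assumption 1(c), the eigenvalues of $\widehat\Gamma^F$ lie in $[1/(2M),2M^2]$ with probability tending to one. Summing the entrywise bounds of Lemma C1 gives

$$\|\widehat\Gamma^{\xi F}\|_F=O_p(\sqrt{n/T}),\qquad \|\widehat\Gamma^\xi\|\le4M^2+O_p(n/\sqrt T).$$

Thus $n^{-1}\widehat\Gamma^y=n^{-1}\Lambda\widehat\Gamma^F\Lambda'+\mathcal E$, with $\|\mathcal E\|=O_p(\delta)$.

Let $\mathcal M$ be the diagonal matrix of the $r$ largest eigenvalues of $n^{-1}\widehat\Gamma^y$. By Weyl's inequality and Assumption 2, $\mathcal M^{-1}=O_p(1)$. Put $G=n^{-1}\widehat\Lambda'\Lambda$, so that $\|G\|\le M$, and put $\widetilde G=\widehat\Gamma^FG'\mathcal M^{-1}=O_p(1)$. The eigenvector equation reads

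$$\widehat\Lambda=\Lambda\widetilde G+\mathcal E\widehat\Lambda\mathcal M^{-1}.$$

Hence $n^{-1/2}\|\widehat\Lambda-\Lambda\widetilde G\|=O_p(\delta)$. Premultiplying by $n^{-1}\widehat\Lambda'$ gives $G\widetilde G=I_r+O_p(\delta)$. So $G^{-1}=\widetilde G+O_p(\delta)=O_p(1)$, and the second claim in (ii) follows.

The decomposition in (i) holds with

$$e_t=n^{-1}\widehat\Lambda'\Delta\xi_t=\frac{\widetilde G'}{\sqrt n}\,\frac{\Lambda'\Delta\xi_t}{\sqrt n}+\frac{(\widehat\Lambda-\Lambda\widetilde G)'}{\sqrt n}\,\frac{\Delta\xi_t}{\sqrt n}. \tag{B1}$$

For a vector sequence, $[\![x]\!]^2\le\sum_i[\![x_i]\!]^2$. Lemma C1(iii) therefore gives $[\![e]\!]=O_p(\delta)$.

The vector $\widehat\lambda_i$ is the slope in the regression of $\Delta y_{it}$ on a constant and $\Delta\widehat F_t$, whose sample covariance is $\mathcal M$. Moreover

$$\Delta y_{it}=\text{const}+\lambda_i'G^{-1}\Delta\widehat F_t+(\Delta\xi_{it}-\lambda_i'G^{-1}e_t).$$

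The sample covariance of $\Delta\xi_{it}$ and $\Delta F_t$ is $O_p(T^{-1/2})$. The terms containing $e_t$ are $O_p(\delta)$ by Cauchy–Schwarz. This completes (ii).

*The anchors.* Assumptions 2 and 4(a) imply $n_a\ge n/M^3$. The preceding argument thus applies to the anchors and gives

$$\widehat S_t=\text{const}+G_SS_t+e_t^S,\qquad e_t^S=n_a^{-1}\widehat\Lambda_{\mathcal A}'\xi_{\mathcal At},\qquad \|G_S\|+\|G_S^{-1}\|=O_p(1).$$

The *levels* $\xi_{\mathcal At}$ are regular and independent of $u$. Decompose $e^S$ as in (B1). By Lemma C1, for $0\le j\le p$ we have $[\![L^je^S]\!]=O_p(\delta)$, and the sample covariance of $L^je^S$ with $u$ is $O_p(\delta T^{-1/2})$.

*Collinear lags.* Write $V_t=(S_{t-1}',\dots,S_{t-p}')'=\sum_j\Xi_ju_{t-j}$. Factor $\sum_j\Xi_j\Xi_j'=RR'$, with $R$ of full column rank. Then $V_t=RV_t^\circ$, where $V_t^\circ=R^+V_t$.

Each coordinate of $V_t^\circ$ has a transfer function with denominator $\det A(z)$ and numerator of degree at most $sp$. Its squared coefficients sum to one. The denominator is a product of at most $sp$ factors $1-z/z_j$ with $|z_j|>1+1/M$. It is therefore bounded by $2^{sp}$ on the unit circle, and by Parseval's identity the numerator has bounded coefficients. The coefficients of $1/\det A(z)$ decay geometrically and uniformly. So $V^\circ$ is regular, and its sample covariance is $I+O_p(T^{-1/2})$.

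*The penalized regression.* Put

$$R^*=(I_p\otimes G_S)R,\qquad A^*=G_S(A_1\cdots A_p)(I_p\otimes G_S^{-1}),\qquad K^*=G_SK_S .$$

Let $e_t^V$ stack the $p$ lags of $e_t^S$, and let $\nu_t=e_t^S-A^*e_t^V$. Then $A^*$ and $K^*$ are $O_p(1)$, $[\![\nu]\!]=O_p(\delta)$, and

$$\widehat V_t=\text{const}+R^*V_t^\circ+e_t^V,\qquad \widehat S_t=\text{const}+A^*\widehat V_t+K^*u_t+\nu_t .$$

Let $E=\widehat A-A^*$, let $\widehat V^c$ be $\widehat V$ minus its sample mean, and put $x=\|E\widehat V^c\|_T+\delta\|E\|_F$. With probability tending to one,

$$\|ER^*\|\le2\big(\|E\widehat V^c\|_T+\|E\|\,\|e^V\|_T\big)=O_p(1)\,x . \tag{B2}$$

Let $\langle\cdot,\cdot\rangle_T$ be the inner product associated with $\|\cdot\|_T$. Concentrate out $\mu$ and compare (3) at $\widehat A$ and at $A^*$:

$$\|E\widehat V^c\|_T^2+\delta^2\|\widehat A\|_F^2\le\delta^2\|A^*\|_F^2+2\langle E\widehat V^c,K^*u+\nu\rangle_T .$$

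The term containing $\nu$ is at most $O_p(\delta)x$. The term containing $u$ is at most

$$\|ER^*\|\,O_p(T^{-1/2})+\|E\|\,O_p(\delta T^{-1/2})=O_p(\delta)\,x .$$

Since $\|E\|_F^2\le2\|\widehat A\|_F^2+2\|A^*\|_F^2$, we obtain $x^2\le O_p(\delta^2)+O_p(\delta)x$. Hence $x=O_p(\delta)$ and $\|E\|=O_p(1)$. By (B2), $\|ER^*\|=O_p(\delta)$. The residuals are therefore

$$\widehat w_t=\text{const}+K^*u_t+\widetilde\nu_t,\qquad \widetilde\nu_t=\nu_t-ER^*V_t^\circ-Ee_t^V,\qquad [\![\widetilde\nu]\!]=O_p(\delta).$$

*The shocks.* The sample covariance of $\widehat w_t$ is $K^*K^{*\prime}+O_p(\delta)$. By Assumption 4(b), the reciprocal of its $q$-th eigenvalue is $O_p(1)$. So $\widehat u_t=\Upsilon\widehat w_t$ with $\Upsilon=O_p(1)$, and $(\Upsilon K^*)(\Upsilon K^*)'=I_q+O_p(\delta)$. By the polar decomposition, $\Upsilon K^*=O+O_p(\delta)$ for an orthogonal $O$. Part (iii) follows with $v_t=(\Upsilon K^*-O)u_t+\Upsilon\widetilde\nu_t$. $\square$

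## C Auxiliary lemmas

**Lemma C1.** *Let $x$ and $\widetilde x$ be regular scalar processes. Then:*

*(i) $\mathsf E(\sum_tw_tx_t)^2\lesssim\sum_tw_t^2$ for nonrandom weights $w_t$;*

*(ii) the sample mean of $x_t\widetilde x_t$ has variance $\lesssim1/T$;*

*(iii) $\mathsf E[\![x]\!]^2\lesssim1$.*

**Proof.** By Minkowski's inequality it is enough to take $x_t=f'\eta_{t-j}$ and $\widetilde x_t=\widetilde f'\eta_{t-l}$, with unit vectors $f$ and $\widetilde f$. These variables have bounded fourth moments. The $x_t$ are independent, and the products $x_t\widetilde x_t$ are uncorrelated over $t$. This proves (i) and (ii).

For (iii), note that for $0\le j<J$,

$$\sqrt m\,\nabla^jU_m(L)^J=(1-L^m)^jU_m(L)^{J-1-j}\cdot\sqrt m\,U_m(L). \tag{C1}$$

This filter has length at most $Jm$, and its coefficients have Euclidean norm at most $2^j$. Its output has bounded fourth moments and is $Jm$-dependent. Hence

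$$\mathsf E|\nabla^jx|_m^2\lesssim1,\qquad \mathrm{Var}\big(|\nabla^jx|_m^2\big)\lesssim m/T .$$

The expectation of a maximum is at most the largest expectation plus the square root of the sum of the variances. Since $\sum_lm_l\le T$, part (iii) follows. $\square$

**Lemma C2.** *Let $\sigma_T$ be the minimum of $|\gamma(\nabla)'u|_m$ over all scales $m$ and all $\mathbb R^q$-valued polynomials $\gamma$ of degree less than $J$ with $\|\gamma\|=1$. Under Assumption 1(a), $1/\sigma_T=O_p(1)$.*

**Proof.** Write $|\gamma(\nabla)'u|_m^2$ as a quadratic form in the coefficients of $\gamma$, with $qJ\times qJ$ matrix $\Gamma_m$. For $|\omega|\le1/m$ we have $|U_m(e^{i\omega})|\ge2/\pi$. Parseval's identity then gives

$$\mathsf E|\gamma(\nabla)'u|_m^2\gtrsim\int_{-1}^1\big\|\gamma\big(m(1-e^{ix/m})\big)\big\|^2dx .$$

The integral is a positive definite form in $\gamma$ for each $m$, and so is its limit as $m\to\infty$. Hence $\mathsf E\Gamma_m\ge c_0I$ for all $m$, with a fixed $c_0>0$.

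By (C1) and $Jm$-dependence, $\mathsf E\|\Gamma_{m_l}-\mathsf E\Gamma_{m_l}\|^2\lesssim2^{-l}$. So, outside an event of probability $\lesssim2^{-l_0}$, we have $\Gamma_{m_l}\ge c_0I/2$ for all scales with $l>l_0$.

It remains to show that $\Gamma_{m_l}^{-1}=O_p(1)$ for each fixed $l$. It suffices to do so along an arbitrary sequence of laws satisfying Assumption 1(a), which also gives uniformity. Along such a sequence the normalized partial sums of $u_t$ converge weakly to a standard Brownian motion $\mathcal W$.

Let $\nu=\lim m_l/T=2^{-l-1}/J$, and define the operators

$$\Delta_\nu f(x)=f(x)-f(x-\nu),\qquad \mathcal Uf(x)=\nu^{-1}\int_{x-\nu}^xf .$$

By (C1) and continuous mapping, $\Gamma_{m_l}$ converges weakly to $(1-J\nu)^{-1}$ times the Gram matrix, on $[J\nu,1]$, of the coordinates of

$$\mathcal Y_j=\nu^{-1/2}\Delta_\nu^{j+1}\mathcal U^{J-1-j}\mathcal W,\qquad 0\le j<J .$$

For $j<J-1$, the path $\mathcal Y_j$ is continuously differentiable, with derivative $\mathcal Y_{j+1}/\nu$. On a fixed subinterval of length less than $\nu$, the increments of $\mathcal Y_{J-1}$ are those of a Brownian motion with covariance proportional to $I_q$. Almost surely, its quadratic variation matrix along dyadic partitions is thus a positive multiple of $I_q$.

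On that event, suppose that $\sum_{j\le j_0}\gamma_j'\mathcal Y_j\equiv0$ with $\gamma_{j_0}\ne0$. Differentiating $J-1-j_0$ times shows that $\gamma_{j_0}'\mathcal Y_{J-1}$ is continuously differentiable. This contradicts its positive quadratic variation. So the limit is almost surely positive definite, which completes the proof. $\square$

The last lemma is deterministic. Its contour argument is of the kind used for power-bounded operators (Nagy and Zemánek, 1999).

**Lemma C3.** *Let $\alpha,\widetilde\alpha\in\mathcal D_m$, and let $\gamma$ be a vector polynomial of degree at most $2p$. Let $f_h$ be the coefficient of $z^h$ in*

$$f(z)=\frac{\gamma(x)}{(1-z)\,\alpha(x)\widetilde\alpha(x)},\qquad x=m(1-z).$$

*If $\bar h=h+1\ge m$, then $\|f_h\|\lesssim(\bar h/m)^{2p}\|\gamma\|$.*

**Proof.** Consider the closed curve

$$w(\omega)=\exp\Big(\frac1{\bar h}-\frac{|\omega|}{6M}+i\omega\Big),\qquad |\omega|\le\pi,$$

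and put $\kappa=1/\bar h+|\omega|$. On the curve, $e^{-1}\le|w|\le e$ and $|1-w|\lesssim\kappa$. Moreover

$$|1-w|\ge2|w|^{1/2}|\sin(\omega/2)|\ge\frac{|\omega|}3,\qquad |w|-1\ge\frac1{\bar h}-\frac{|\omega|}{6M}.$$

The function $|1-w|-M(1-|w|)$ is therefore at least $\kappa/6$ on the curve. It is $(M+1)$-Lipschitz and nonpositive on $\Omega$. Hence, for all $\rho\in\Omega$,

$$|w-\rho|\gtrsim\kappa,\qquad |1-\rho|\le|1-w|+|w-\rho|\lesssim|w-\rho| .$$

The curve winds once around zero and avoids the connected set $\Omega$, which contains zero. So it encloses $\Omega$. Also

$$|1-\rho/w|\gtrsim|1-\rho|+\frac1{\bar h}\ge\frac m{\bar h}\Big(|1-\rho|+\frac1m\Big). \tag{C2}$$

As a polynomial in $x$, the product $\prod_j(1-\rho_jz)=\prod_j(1-\rho_j+\rho_jx/m)$ has norm at most $\prod_j(|1-\rho_j|+1/m)$. Since $\|\alpha\|=1$, (C2) gives $|\alpha(x)|\gtrsim(m/\bar h)^p$ at $z=1/w$. The same holds for $\widetilde\alpha$. At those points we also have

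$$|x|\lesssim1+\bar h|\omega|,\qquad |1-z|^{-1}\lesssim\bar h,\qquad |w|^{h-1}\lesssim e^{-\bar h|\omega|/(6M)} .$$

All poles of $w^{h-1}f(1/w)$ in the plane lie in $\Omega$. By Cauchy's formula, $f_h=(2\pi i)^{-1}\oint w^{h-1}f(1/w)\,dw$ along the curve. Since $|dw|\lesssim d\omega$,

$$\|f_h\|\lesssim\Big(\frac{\bar h}m\Big)^{2p}\|\gamma\|\int_{-\pi}^\pi\bar h\,(1+\bar h|\omega|)^{2p}e^{-\bar h|\omega|/(6M)}d\omega\lesssim\Big(\frac{\bar h}m\Big)^{2p}\|\gamma\| .\qquad\square$$
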